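# Four linear comparators globally stabilize almost every two-mode switched affine system whose stable average has a real eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched equilibrium of two affine subsystems can be globally stabilized by a quadratic switching rule when the associated convex combination is Hurwitz. A linear rule is known to suffice when the subsystems share a quadratic Lyapunov function. We drop the latter assumption and count the linear thresholds that are needed. Suppose that the Hurwitz combination has positive weights and a real eigenvalue; the latter is automatic in odd dimension. We prove that, for almost every such system, a Boolean function of the signs of four affine functions gives global exponential stability in the sense of Filippov, whatever the dimension. Without a real eigenvalue, four affine measurements still suffice for almost every system, and so do $2+\pi/\zeta$ thresholds, where $\zeta$ is the largest damping ratio of the combination. In each dimension $n\ge4$, three thresholds fail on an open set of linear systems.

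*Keywords:* Switched system, switched equilibrium, global stabilization, piecewise linear switching rule, static output feedback

*MSC:* 34H15, 93D15, 34A36

## 1. Introduction

Consider the switched affine system
$$\dot x=A^\sigma x+b^\sigma,\qquad x\in\mathbb R^n,\quad \sigma\in\{-1,1\},\tag{1}$$
and a *switched equilibrium* $x_0$, that is, a point with
$$\lambda(A^+x_0+b^+)+(1-\lambda)(A^-x_0+b^-)=0.$$
We assume throughout that $0<\lambda<1$ and that the average $A=\lambda A^++(1-\lambda)A^-$ is Hurwitz. Let $V$ be a quadratic Lyapunov function of the averaged system. Wicks–Peleties–DeCarlo [1], in the linear case, and Bolzern–Spinelli [2], in the affine case, showed that the rule
$$\sigma(x)=\arg\min_{i\in\{-1,1\}}V'(x)(A^ix+b^i)\tag{2}$$
stabilizes $x_0$ globally. Its threshold is a quadric, which in general involves all $n$ state variables.

If $A^+$ and $A^-$ share a quadratic Lyapunov function, the quadric can be replaced by a hyperplane. See Deaecto et al. [3], and Makarenkov [4], who also treats nonlinear subsystems. This assumption forces both subsystems to be stable. We ask how many hyperplanes are needed under the original assumption of [1, 2].

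A rule uses $k$ *comparators* if
$$\sigma(x)=\Phi(\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_k(x)),$$
where the $h_i$ are real affine functions and $\Phi$ is Boolean. It uses $k$ *measurements* if it is a measurable function of $h_1(x),\dots,h_k(x)$. We set $\operatorname{sign}0=1$.

Put $N=A^+-A^-$ and $b=Nx_0+b^+-b^-$, and move $x_0$ to the origin. Then (1) becomes
$$\dot x=Ax+u\,g(x),\qquad g(x)=Nx+b,\tag{3}$$
where $u=1-\lambda$ for $\sigma=1$ and $u=-\lambda$ for $\sigma=-1$. The case $b=0$ is that of a switched linear system. Let $\zeta$ be the **largest** of the damping ratios $-\operatorname{Re}\mu/|\mu|$ of the eigenvalues $\mu$ of $A$.

Fix $\lambda$ and $A$, and let $b$ either be zero or lie outside a certain proper subspace. Theorem 3.1 shows that, for Lebesgue almost every $N$, global exponential stability can be achieved

1. with four comparators, if $\zeta>1/\sqrt2$, and in particular if $A$ has a real eigenvalue;
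2. with at most $2+\pi/\zeta$ comparators, for any $\zeta$;
3. with four measurements, for any $\zeta$.

None of these numbers depends on $n$, and both subsystems may be unstable. For $b=0$, Theorem 4.1 shows that "four" in statement 1 cannot be lowered in any dimension $n\ge4$. The words "almost every" cannot be removed either, since exceptional systems need $n$ measurements (Proposition 4.2).

We know of no earlier dimension-independent bound under the assumption of [1, 2]. Hetel–Bernuau [5] obtain linear thresholds for local stabilization. Egidio–Deaecto–Jungers [6] extend quadratic rules to singular averages. Rules built from polytopic Lyapunov functions, as in Cinto et al. [7], use a norm of the whole state. The output feedback of Geromel–Colaneri–Bolzern [8] uses a dynamic filter, while our rules have no memory.

Several ingredients are classical. Sliding surfaces defined by left eigenvectors appear in Ackermann–Utkin [9]. Stabilization through a semidefinite storage function and a detectability condition is the method of Byrnes–Isidori–Willems [10]. For polygonal Lyapunov functions of a damped rotation, see [11]. Our genericity lemma is in the spirit of Gauthier–Kupka [12] and Bonnard–Kupka [13]. They perturb in spaces of smooth systems, whereas we may perturb only one matrix.

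Section 2 introduces the rules and Section 3 proves the main result. Section 4 contains the lower bounds. Section 5 treats a boost converter that no single comparator stabilizes. The genericity lemma is proved in the Appendix.

## 2. The idea: one eigenvector in place of a Lyapunov matrix

Solutions are understood in the sense of Filippov [14]. Let $\Omega^\pm$ be the open set of points near which $\sigma=\pm1$ almost everywhere. Put $U(x)=\{1-\lambda\}$ on $\Omega^+$, $U(x)=\{-\lambda\}$ on $\Omega^-$, and $U(x)=[-\lambda,1-\lambda]$ elsewhere. The Filippov solutions are the solutions of (3) with measurable $u(t)\in U(x(t))$. Stability always refers to all of them, including those that slide along repelling parts of the threshold.

We will often use the fact that the derivative of an absolutely continuous function vanishes at almost every zero of the function.

Let $c\neq0$ be a row vector with $cA=\mu c$, where $\mu=-a+i\omega$. We take $c$ real if $\mu$ is real. Define
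$$z=cx,\qquad s=c\,g(x),\qquad \alpha=cNAx,\qquad \beta=cN g(x).$$
Along solutions of (3),
$$\dot z=\mu z+us,\qquad \dot s=\alpha+u\beta.\tag{4}$$
If $z$ is held at zero, then $us=0$. Where $s\ne0$ this forces $u=0$, so all $n$ coordinates follow the stable average, whether or not they are measured.

For real $\mu$, the two-comparator rule $\sigma=-\operatorname{sign}z\operatorname{sign}s$ does drive $z$ to zero. However, it permits sliding on $\{z=s=0\}$ with $u=-\alpha/\beta$, and such a motion need not converge. We remove it by tilting the threshold $s=0$ in a direction that depends on the signs of $z$ and $\beta$:
$$\sigma(x)=-\operatorname{sign}z\cdot\operatorname{sign}\big(s-\eta\,\alpha\operatorname{sign}z\operatorname{sign}\beta\big),\qquad 0<\eta\le1.\tag{5}$$
This rule uses the four comparators $z$, $\beta$, $s-\eta\alpha$, $s+\eta\alpha$.

For nonreal $\mu$, the equation $s=0$ already imposes two real constraints on one control, and no tilt is needed. We consider the rule
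$$\sigma(x)=-\operatorname{sign}\operatorname{Re}(\bar zs),\tag{6}$$
and its polygonal version
$$\sigma(x)=-\operatorname{sign}\operatorname{Re}(e^{-i\pi j(x)/m}s).\tag{7}$$
Here $j(x)$ is the least $j\in\{0,\dots,2m-1\}$ that maximizes $\operatorname{Re}(e^{-i\pi j/m}z)$, and the integer $m\ge2$ satisfies
$$\sin\frac{\pi}{2m}<\frac a{|\mu|}.\tag{8}$$
Both rules use four real measurements. Up to a null set, rule (7) uses $2m$ comparators: $m$ lines in the $z$-plane and $m$ lines in the $s$-plane.

Put $Y=|z|$ for rules (5) and (6), and $Y=\max_j\operatorname{Re}(e^{-i\pi j/m}z)$ for rule (7). Write $q_+=\max\{q,0\}$.

**Lemma 2.1.** *The following hold almost everywhere along every solution.*

1) *Under (6), and under (7)–(8), $\dot Y\le-a'Y$ with a constant $a'>0$.*

2) *Under (5),*
$$\dot Y\le-aY-|u|\,(|s|-\eta|\alpha|)_++\eta\,u\alpha\theta,\tag{9}$$
*where $\theta=\operatorname{sign}\beta$ if $\beta\ne0$, and $\theta=\operatorname{sign}(u\alpha)$ if $\beta=0$. Moreover, $\dot Y\le-aY$ where $|s|>\eta|\alpha|$.*

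**Proof. Part 1.** Under (6) we have $u\operatorname{Re}(\bar zs)\le0$, so the claim follows from (4).

Under (7), at almost every time $\dot Y=\operatorname{Re}(e^{-i\pi j/m}\dot z)$ for every maximizing index $j$. If $u\neq0$, then $x$ is a limit of points at which $\sigma=\operatorname{sign}u$. Passing to the limit in (7), we find a maximizing index with $u\operatorname{Re}(e^{-i\pi j/m}s)\le0$. If $u=0$, any maximizing index has this property. Since $|\operatorname{Im}(e^{-i\pi j/m}z)|\le Y\tan(\pi/2m)$, we obtain
$$\dot Y\le-\big(a-|\omega|\tan(\pi/2m)\big)Y.$$
The bracket is positive by (8).

**Part 2.** Let $z\neq0$ and $\phi=\operatorname{sign}z$, so that $\dot Y=-aY+u\phi s$. If $|s|>\eta|\alpha|$, then $\sigma=-\operatorname{sign}(\phi s)$ near $x$. Hence $u\phi s=-|u||s|$, which gives both claims.

Suppose $|s|\le\eta|\alpha|$. If $\beta\ne0$, the rule gives $u(\eta\alpha\theta-\phi s)\ge0$. If $\beta=0$, then $u\phi s\le\eta|u\alpha|=\eta u\alpha\theta$. In both cases (9) follows.

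At almost every time with $z=0$ we have $\dot Y=0$ and $us=0$. It remains to check that $u\alpha\theta\ge0$. This is clear if $u\alpha\beta=0$. Otherwise $s=0$, and $\sigma=\operatorname{sign}(\alpha\beta)$ near $x$, so $u\alpha\theta>0$. ∎

## 3. The main result

Define
$$\Sigma_b=\begin{cases}\{x\in\mathbb R^n: z=s=\alpha=0\},&\mu\text{ real},\\ \{x\in\mathbb R^n: z=s=0\},&\mu\text{ nonreal}.\end{cases}$$
We need the following nondegeneracy condition.

**(C$_b$)** For every solution of (3) with a bounded measurable real input $u$, we have $u(t)=0$ for almost every $t$ such that $x(t)\in\Sigma_b\setminus\{0\}$.

Condition (C$_0$) is the same statement with $b$ replaced by $0$ throughout. By scaling, (C$_b$) implies (C$_{\tau b}$) for every $\tau>0$.

**Theorem 3.1.** *Let $0<\lambda<1$, let $A$ be Hurwitz, and let $c$ be a left eigenvector of $A$ with eigenvalue $\mu$. Assume that $b=0$ or $cb\ne0$. Then (C$_b$) and (C$_0$) hold for almost every $N\in\mathbb R^{n\times n}$. Whenever they hold, the origin of (3) is globally exponentially stable under*

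1) *rule (5), if $\mu$ is real and $\eta>0$ is sufficiently small;*

2) *rule (6), if $\mu$ is nonreal;*

3) *rule (7), if $\mu$ is nonreal and (8) holds.*

The three statements of the Introduction follow by choosing an eigenvalue with damping ratio $\zeta$. Indeed, (8) holds with $m=2$ if $\zeta>1/\sqrt2$, and it always holds with $m=\lfloor\pi/(2\zeta)\rfloor+1$.

The first assertion of the theorem follows from the next lemma, which is proved in the Appendix.

**Lemma 3.2.** *If $b=0$ or $cb\ne0$, then the matrices $N$ for which (C$_b$) fails form a null set.*

**Proof of Theorem 3.1.** Choose a Euclidean norm in which $\rho:=\|e^A\|<1$. For rules (6) and (7), $\eta$ will be an auxiliary parameter that does not enter the rule.

**Step 1. Local stability when $cb\neq0$.** Since $s(0)=cb$ and $\alpha(0)=0$, there is a closed ball $B$ about the origin on which $|s|>|\alpha|$. By Lemma 2.1, $|z|$ decays exponentially while the solution stays in $B$.

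Set $\chi=x-\operatorname{Re}(z/s)\,g(x)$. The velocity $\dot x$ is bounded on $B$, and $\dot z/s=u+\mu z/s$. The term $ug$ therefore cancels in $\dot\chi$, leaving
$$\dot\chi=A\chi+O(|z|),\qquad x=\chi+O(|z|).$$
Variation of constants gives $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$ while the solution stays in $B$. The constants $C,\gamma>0$ do not depend on $\eta$. Hence there is $r_0>0$, also independent of $\eta$, such that the estimate holds for all $t\ge0$ when $\|x(0)\|\le r_0$.

If $b=0$, we put $r_0=0$.

**Step 2. A limit as $\eta\to0$.** For a solution with $R=\|x(0)\|>r_0$, define
$$\xi=x/R,\qquad D=\frac{Y(\xi(1))-Y(\xi(0))}{\eta}.$$
The function $\xi$ solves (3) with $b/R$ in place of $b$, and it satisfies the corresponding inequalities of Lemma 2.1. Also, $\|\xi(t)\|\le M$ on $[0,1]$, with $M$ independent of $\eta$ and of the solution.

Consider a sequence of such solutions with $\eta_k\to0$ and $\liminf D_k\ge0$. We claim that, along a subsequence,
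$$D_k\to0\qquad\text{and}\qquad\lim\|\xi_k(1)\|\le\rho.\tag{10}$$

Pass to a subsequence on which $\xi_k\to\xi$ uniformly on $[0,1]$, $u_k\to u$ weakly-* in $L^\infty$, and $b/R_k\to\tilde b=\tau b$ with $\tau\ge0$. Then $\dot\xi=A\xi+u(N\xi+\tilde b)$ and $\|\xi(0)\|=1$. Below, $z,s,\alpha,\beta$ refer to this limit solution.

Integrating the inequalities of Lemma 2.1 gives $\int_0^1Y(\xi_k)\,dt=O(\eta_k)$. Thus $z\equiv0$, and by (4), $us=0$ almost everywhere.

If $\mu$ is nonreal, it follows that $\xi(t)\in\Sigma_{\tilde b}$ for almost every $t$ with $u(t)\ne0$. Moreover $D_k\le0$, so $D_k\to0$.

Let $\mu$ be real, and put $T=\{t\in[0,1]:s(t)=0\}$. Integrating (9) gives
$$\int_0^1|u_k|\,(|s_k|-\eta_k|\alpha_k|)_+\,dt=O(\eta_k).$$
Hence $\int_0^1|u_k||s|\,dt\to0$. Since the $u_k$ are uniformly bounded, $u_k\to0$ in $L^1([0,1]\setminus T)$.

Almost everywhere on $T$ we have $\dot s=0$, that is, $\alpha=-u\beta$. It follows that
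$$\alpha_k\theta_k\to-u|\beta|\qquad\text{almost everywhere on }T.$$
Indeed, $\theta_k\to\operatorname{sign}\beta$ where $\beta\ne0$, and $\alpha_k\to0$ where $\beta=0$. By dominated convergence, the limit also holds in $L^1(T)$. Using (9) once more,
$$\limsup D_k\le\lim\int_0^1u_k\alpha_k\theta_k\,dt=-\int_Tu^2|\beta|\,dt.$$
Therefore $D_k\to0$, and $\alpha=-u\beta=0$ almost everywhere on $T$. Again $\xi(t)\in\Sigma_{\tilde b}$ for almost every $t$ with $u(t)\ne0$.

In both cases these points $\xi(t)$ are nonzero. If $\tilde b=0$, this is because $\xi$ solves a linear equation with $\xi(0)\neq0$. If $\tilde b\ne0$, it is because $0\notin\Sigma_{\tilde b}$. Condition (C$_{\tilde b}$) now gives $u=0$ almost everywhere. Hence $\xi(1)=e^A\xi(0)$, which proves (10).

**Step 3. A norm that decreases over unit time.** Fix $\rho'\in(\rho,1)$. Arguing by contradiction, we obtain two consequences of (10).

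(a) There is $d>0$ such that, for all small $\eta$, the inequality $D>-d$ implies $\|\xi(1)\|\le\rho'$.

(b) For each $\varepsilon>0$ and all small $\eta$, every solution with $R>r_0$ has $D\le\varepsilon$.

Take $\kappa=d/(2M)$ and $\varepsilon=\kappa(1-\rho')/2$, and let $\eta$ be small enough for (a) and (b). Consider the norm
$$\mathcal V(x)=Y(x)/\eta+\kappa\|x\|.$$
For $R>r_0$,
$$\frac{\mathcal V(x(1))-\mathcal V(x(0))}{R}=D+\kappa(\|\xi(1)\|-1).$$
The right-hand side is at most $-d/2$ if $D\le-d$, and at most $-\varepsilon$ otherwise.

Thus $\mathcal V$ contracts by a fixed factor over each unit time interval that starts outside the ball $\|x\|\le r_0$. During such an interval, $\|x\|$ grows at most by the factor $M$. Once the solution lies in that ball, Step 1 applies; if $b=0$, the solution is then zero. Together these estimates give global exponential stability. ∎

## 4. Three comparators are not enough

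**Theorem 4.1.** *For every $n\ge4$ there is a nonempty open set of pairs of $n\times n$ matrices $(A^+,A^-)$ with the following properties. The average $(A^++A^-)/2$ is Hurwitz with $\zeta>1/\sqrt2$, and no rule with three comparators makes the origin of $\dot x=A^\sigma x$ Lyapunov stable.*

By Theorem 3.1, almost every system in this set needs exactly four comparators.

**Proof.** We construct two arcs of unstable eigenvectors. A stabilizing rule must separate them, and three hyperplanes cannot.

**Step 1. Dimension four.** Put
$$M(\tau)=\begin{pmatrix}2&-2&\tau&0\\2&-2&0&\tau\\\tau&0&-2&2\\0&\tau+3&-\tau-2&2\end{pmatrix},\qquad v(\tau)=\begin{pmatrix}\tau\\\tau(|\tau|-2)\\3(|\tau|-2)\\\tau^2-6\end{pmatrix}.$$
Multiplication gives $M(\tau)v(\tau)=|\tau|v(\tau)$. Since $\det(M(\tau)\mp\tau I)$ are polynomials, both $\tau$ and $-\tau$ are eigenvalues for every $\tau$. From $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=4\tau^2+2\tau$, the other two eigenvalues are $\pm\sqrt{\tau^2+\tau}$. So $M(0)$ is nilpotent, and $|\tau|$ is a simple eigenvalue for $\tau\ne0$.

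We also have
$$14v(1)+v(3)+v(7)=-8v(-3).\tag{11}$$
The function $h(x)=-x_1+x_2+x_3-x_4$ satisfies
$$h(v(\tau))=0,\qquad h(v(-\tau))=2\tau(3-\tau)\qquad(\tau>0).\tag{12}$$

**Step 2. Higher dimensions.** Choose distinct points $\tau_1,\dots,\tau_{n-1}\in[1,7]$ that include $1,3,7$. The vectors $v(1),v(3),v(7)$ form a basis of $\ker h\subset\mathbb R^4$. By slightly perturbing (11), we find weights $p_i>0$ with
$$\sum_ip_iv(\tau_i)=-8v(-3).\tag{13}$$
Append the coordinates
$$v_{4+k}(\tau)=\frac1{|\tau|+k}-\gamma_k,\qquad k=1,\dots,n-4,$$
choosing the constants $\gamma_k$ so that (13) remains true. Then
$$|\tau|v_{4+k}=-kv_{4+k}+\big(1-\gamma_k(k+2)\big)\frac{\tau v_1-v_4}{6}-\frac{\gamma_k}{3}v_3.$$
These identities define additional rows of $M(\tau)$. The extended matrix is affine in $\tau$ and block lower triangular. Its new eigenvalues are $-1,\dots,-(n-4)$, and it still satisfies $Mv=|\tau|v$.

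For $\tau>0$, the coordinates of $v$ span the functions $P(\tau)/\prod_k(\tau+k)$, where $P$ is any polynomial of degree at most $n-2$. Hence the vectors $v(\tau_i)$ form a basis of $\ker h\subset\mathbb R^n$.

Set $A^\pm=M(\pm7)-\frac12I$. Their average has only negative real eigenvalues. For $1\le|\tau|\le7$, the convex combination $M(\tau)-\frac12I$ has a simple positive eigenvalue with eigenvector $v(\tau)$.

**Step 3. A property that survives perturbation.** Let $\Gamma_+=v([1,7])$ and $\Gamma_-=v([-7,-1])$. Replacing $\tau$ by $-\tau$ only changes the signs of $v_1$ and $v_2$. So (13) gives the following property.

**(P)** For each of the two arcs, some positive linear combination of its points is the negative of a point of the other arc.

Property (P) persists under uniformly small continuous perturbations of $v$. Indeed, by (12), the determinant $\det(v(\tau_1),\dots,v(\tau_{n-1}),v(\tau))$ changes sign at $\tau=-3$. After a small perturbation it still vanishes at some $\tau$ near $-3$, and the coefficients of $v(\tau)$ with respect to the $v(\tau_i)$ remain negative. The other arc is treated in the same way.

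Simple eigenvalues and their eigenvectors depend continuously on the matrix. So every pair near $(A^+,A^-)$ has two arcs of eigenvectors with positive eigenvalues that satisfy (P). Its average is Hurwitz with $\zeta>1/\sqrt2$. Fix such a pair.

**Step 4. The arcs require opposite modes.** Suppose that a rule with three comparators makes the origin stable. Near the origin, only the hyperplanes through the origin matter. We may therefore assume that the rule is constant on the open chambers cut out by three distinct hyperplanes through $0$, adding unused hyperplanes if necessary.

No point $\pm v(\tau)$ can lie outside $\Omega^+\cup\Omega^-$. Otherwise every convex combination would be admissible along its ray, and exponentially growing solutions would start arbitrarily close to $0$. For the same reason, $\pm v(7)\notin\Omega^+$ and $\pm v(-7)\notin\Omega^-$. By connectedness,
$$\pm\Gamma_+\subset\Omega^-,\qquad\pm\Gamma_-\subset\Omega^+.\tag{14}$$

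**Step 5. Counting chambers.** Replace the arcs by nearby polygonal arcs that still satisfy (P) and (14), have their endpoints in chambers, and cross the hyperplanes transversally, one at a time.

The sign vectors of the chambers, taken up to overall sign, fall into at most four classes. By (14), no class is visited by both arcs. So one arc, say $\Gamma_+$, visits at most two classes.

From a given class, crossing different hyperplanes leads to different classes. Hence $\Gamma_+$ crosses at most one of the three hyperplanes, possibly several times. It therefore lies in an open convex cone $\mathcal C$, which consists of one visited chamber or of two visited chambers and their common wall. By (14), both $\mathcal C$ and $-\mathcal C$ lie in $\Omega^-$. By (P), $-\mathcal C$ contains a point of $\Gamma_-\subset\Omega^+$. This contradiction completes the proof. ∎

**Proposition 4.2.** *Let $n\ge2$, $A^+=\operatorname{diag}(0,\dots,0,-2)$ and $A^-=\operatorname{diag}(-2,\dots,-2,0)$, so that the average is $-I$. Every rule that makes the origin of $\dot x=A^\sigma x$ globally asymptotically stable uses at least $n$ measurements.*

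**Proof.** There can be no nonzero stationary solution, so $\ker A^\pm\setminus\{0\}\subset\Omega^\mp$. Consequently $0\notin\Omega^+\cup\Omega^-$.

A rule with fewer than $n$ measurements is invariant under translation by some $v\ne0$. Write $v=v^+-v^-$ with $v^\pm\in\ker A^\pm$. Then $U(v^+)=U(v^-)$, which by the preceding paragraph forces $v^+=v^-=0$. ∎

## 5. Application to a model of boost converter

Consider a boost converter with inductor current $x_1$ and capacitor voltage $x_2$. In normalized units, the inductance and capacitance are $1/8$, the inductor resistance is $9/8$, and the source voltage is $25/8$. The load draws the current $1-x_2/8$, which is the linearization at $x_2=4$ of the constant power load $2/x_2$. These values are chosen to keep the arithmetic simple.

With $\nu=(1+\sigma)/2$, the equations are
$$\dot x_1=25-9x_1-8\nu x_2,\qquad\dot x_2=8\nu x_1+x_2-8.\tag{15}$$
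The point $x_0=(1,4)$ is a switched equilibrium with $\lambda=1/2$. The average has eigenvalues $-1$ and $-7$. The mode $\nu=0$ is a saddle, so the linear rules of [3, 4] do not apply.

In fact, no single comparator stabilizes $x_0$ globally. Its line would have to pass through $x_0$. If the line is not $x_1=1$, then one of the two unstable rays of the saddle eventually stays in the half-plane where $\nu=0$, which gives an unbounded solution. If the line is $x_1=1$, sliding along it with $x_2>4$ gives $\nu=2/x_2$ and $\dot x_2=(x_2-4)^2/x_2$, which is again unbounded.

Take the left eigenvector $c=(1,2)$ for the eigenvalue $-1$. In the original coordinates,
$$z=x_1+2x_2-9,\qquad s=8(2x_1-x_2),$$
$$\alpha=-8(22x_1+9x_2-58),\qquad\beta=-64(x_1+2x_2).$$
Here $cb=s(x_0)=-16$. The lines $z=0$ and $s=0$ meet only at $x_*=(9/5,18/5)$, where $\alpha=-112$. Thus $\Sigma_b$ is empty and $\Sigma_0=\{0\}$. By Theorem 3.1, rule (5) makes $x_0$ globally exponentially stable for all small $\eta>0$.

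The tilt is essential here. For $\eta=0$, the point $x_*$ is a stationary Filippov solution with $\nu=11/36$.

## 6. Conclusions

A common quadratic Lyapunov function allows the quadratic rule (2) to be replaced by one comparator. We have shown that, for almost every system, a Hurwitz average with a real eigenvalue allows it to be replaced by four. For switched linear systems of dimension at least four, this number is optimal. With any Hurwitz average, almost every system can be globally stabilized by a memoryless rule that uses four measurements.

Three questions remain open. We do not know whether the number of comparators must grow as $\zeta\to0$. Theorem 4.1 concerns $b=0$, and we do not know whether fewer than four comparators suffice generically when $b\neq0$. Finally, the admissible range of $\eta$ comes from a compactness argument, and an explicit estimate would be useful in applications.

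## 7. Appendix: genericity of the nondegeneracy condition

**Proof of Lemma 3.2.** Let $l=1$ if $\mu$ is real and $l=2$ otherwise. The real kernel $\ker c$ is $A$-invariant and has codimension $l$. In this proof, "subspace" means linear subspace if $b=0$ and affine subspace if $cb\neq0$.

Suppose that (C$_b$) fails. Then there are a solution $x(t)$, a set $T$ of positive measure, and a subspace $W\subset\Sigma_b$ such that
$$x(t)\in W\setminus\{0\},\qquad u(t)\ne0\qquad(t\in T).$$
Among all such triples, choose one for which $p=\dim W$ is least. Let $W_0$ be the direction space of $W$, and let $w$ be the dimension of the linear span of $W$. If $b=0$, then $w=p$. If $cb\ne0$, then $0\notin W$, so $w=p+1$. For almost every $t\in T$,
$$Ax+u\,g(x)\in W_0.\tag{16}$$

**Step 1. The case $g(W)\subset W_0$.** Here $NW_0\subset W_0\subset\ker c$. For almost every $N$ the pair $(c,N)$ is observable, so $W_0=\{0\}$. This is impossible if $b=0$.

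If $cb\ne0$, then $W$ is a single point $x$ with $Nx+b=0$ and $cx=0$. Hence $N$ is singular or $cN^{-1}b=0$. Such matrices form a null set, because $cN^{-1}b$ is a rational function of $N$ that is nonzero at $N=I$.

From now on assume $g(W)\not\subset W_0$. Choose a basis of the real row vectors that annihilate $W_0$. Let it consist of $c$ (or $\operatorname{Re}c$ and $\operatorname{Im}c$), followed by $\ell_0,\ell_1,\dots,\ell_r$, where
$$r=n-p-l-1.$$
Since $cg=0$ on $W$, we can number the basis so that $\ell_0g$ is not identically zero on $W$. By minimality of $W$, we have $\ell_0g(x(t))\ne0$ almost everywhere on $T$. Then (16) gives
$$u(t)=k(x(t))\ \text{ a.e. on }T,\qquad k(x)=-\frac{\ell_0Ax}{\ell_0g(x)}.\tag{17}$$

**Step 2. The dimension of $\Sigma_b$.** The set $\Sigma_b$ depends on $N$ only through $cN$. We show that, after discarding a null set of $N$, it is defined by $l+2$ real equations with independent linear parts.

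Let $\mu$ be nonreal. If $n\ge4$, the real and imaginary parts of $c$ and $cN$ are independent for almost every $N$. If $n\le3$, then $\dim\ker c\le1$, and $\Sigma_b\subset\{0\}$ for almost every $N$. In that case $W$ does not exist.

Let $\mu$ be real. The restrictions of $cN$ and $cNA$ to $\ker c$ are independent for almost every $N$, unless $A$ acts on $\ker c$ as a scalar $\mu'\neq0$. This exception cannot occur here. If $cb\ne0$, it would give $\alpha=-\mu'cb\ne0$ on $\{z=s=0\}$, so $\Sigma_b$ would be empty. If $b=0$, it would give $AW\subset W$, so $u=0$ almost everywhere on $T$ by (17).

Thus $\dim\Sigma_b=n-l-2$. The $p$-dimensional subspaces of $\Sigma_b$ form a manifold of dimension
$$w(n-l-2-p)=w(r-1).$$

**Step 3. An analytic solution in $W$.** Complete the chosen row vectors to a basis by $\pi_1,\dots,\pi_p$. These are coordinates on $W$. On $W\cap\{\ell_0g\ne0\}$, define an analytic vector field $X$, tangent to $W$, and analytic functions $h_i$ by
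$$\pi_jX=\pi_j(Ax+kg),\qquad h_i=\ell_i(Ax+kg),\quad i=1,\dots,r.$$
The equality $X=Ax+kg$ holds exactly where all the $h_i$ vanish.

Almost everywhere on $T$ we have $h_i(x(t))=0$ and $\dot x=X(x)$. Differentiating repeatedly, we find that all Lie derivatives $L_X^qh_i$ vanish at $x(t)$ for almost every $t\in T$. Choose one such point $x_*$ with $k(x_*)\ne0$.

By analyticity, the $h_i$ vanish along the local trajectory $\tilde x(t)$ of $X$ with $\tilde x(0)=x_*$. Thus, for small $|t|$, the curve $\tilde x$ solves (3), lies in $W\setminus\{0\}$, and has the nonzero input $k(\tilde x)$. By minimality it lies in no proper subspace of $W$. So there are small rational times $t_1,\dots,t_w$ for which the points $x_j=\tilde x(t_j)$ form a basis of the span of $W$. The equations $h_i(x_j)=0$ read
$$\ell_iNx_j=-\ell_ib-\frac{\ell_iAx_j}{k(x_j)},\qquad i=1,\dots,r,\quad j=1,\dots,w.\tag{18}$$

**Step 4. Counting parameters.** Given $W$ and the basis of row vectors, $k$ and $X$ depend on $N$ only through the rows $\ell_0N$ and $\pi_jN$. They do not involve the rows $\ell_1N,\dots,\ell_rN$, and (18) determines those rows on the span of $W$. Hence, for fixed rational times, $N$ is determined by the following data.

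| Data | Number of real parameters |
|---|---|
| $cN$ | $ln$ |
| $W\subset\Sigma_b$ | $w(r-1)$ |
| $x_*\in W$, taken of unit length if $b=0$ | $w-1$ |
| $\ell_0N,\ \pi_1N,\dots,\pi_pN$ | $(p+1)n$ |
| $\ell_1N,\dots,\ell_rN$ on a complement of the span of $W$ | $r(n-w)$ |

The normalization of $x_*$ for $b=0$ is allowed by homogeneity. The total number of parameters is
$$n(l+p+1+r)-rw+w(r-1)+(w-1)=n^2-1.$$

Cover the manifold of pairs $(cN,W)$ by countably many charts in which the bases and complements depend smoothly on $W$. For each $p$, each chart, each numbering of the basis and each choice of rational times, $N$ is a smooth function of the listed data. This function is defined on the open set where the points $x_j$ exist, are independent, and satisfy $k(x_j)\neq0$.

The remaining exceptional matrices therefore lie in countably many smooth images of manifolds of dimension $n^2-1$. They form a null set, and the lemma is proved. ∎
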